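# On the Number of Normal Populations Distinguished by Optimal Linear Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $m$ equally likely normal populations in $R^n$ can be classified with probability of error at most $1/2$. We ask how well they can be classified from the best $k<n$ linear features. A single feature always gives a probability of correct classification of at least $c\,(1+n^{-1}\log m)/m$. On the other hand, we construct populations with arbitrarily small error in $R^n$ for which no $k$ features give more than $Ck^2(1+n^{-1}\log m)/m$. Here $c$ and $C$ are absolute constants, so for each fixed $k$ the order is determined in both $m$ and $n$. In particular, for fixed $n$, the loss of a single dimension can reduce the number of distinguishable populations from $m$ to $O(\log m)$, however that dimension is chosen.

Peters conjectured that an optimal feature matrix keeps distinct populations distinct. We show that for fixed $k$, under the hypothesis above, the least possible number of distinct transformed densities at an optimum is of order $1+n^{-1}\log m$. Finally, for populations each of which can be recognized in $R^n$ with probability at least $1/2$, we determine the worst case for arbitrary a priori probabilities to within a factor $O(k^3)$.

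## 1. Introduction

Suppose that an observation $X\in R^n$ comes from one of the normal distributions $P_i=N(\mu_i,\Sigma_i)$, $i=1,\dots,m$, with $\Sigma_i$ positive definite, and that $P_i$ has a priori probability $\alpha_i$. For a $k\times n$ matrix $B$, always taken to have rank $k$, write $p_i(y,B)$ for the density of $BX$ under $P_i$. The Bayes rule based on $BX$ has probability of error

$$g(B,\alpha)=1-\int_{R^k}\max_i\alpha_ip_i(y,B)\,dy .$$

For a nonempty set $J$ of populations put

$$S_J(B)=\int_{R^k}\max_{i\in J}p_i(y,B)\,dy,$$

and omit the subscript when $J$ contains all of them. With equal a priori probabilities the error is $g(B)=1-S(B)/m$. Thus $S(B)$ is the effective number of populations distinguished by $B$, and $S(I)$ is the number distinguished before any reduction. In coding theory this quantity is called the Shtarkov integral [4]. Mourtada [5] studies it for a common covariance matrix.

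Peters [1] obtained a formula for the differential of $g$ at matrices for which the functions $\alpha_ip_i(y,B)$ are distinct. He conjectured that these functions are distinct at every minimizing $B$ whenever they are distinct in $R^n$. In a sequel [2] he proved that $g$ is differentiable at every local minimum, which removes the computational need for the conjecture; see also [3]. There remains the question of how many populations an optimal $B$ must keep apart, either as distinct densities or in the sense measured by $S$.

When the covariances are equal, a power of $S(I)$ survives. Indeed, make the coordinates independent and divide them into $\lceil n/k\rceil$ blocks of size at most $k$. Each density factors over the blocks, so $S(I)\le(\max_BS(B))^{\lceil n/k\rceil}$.

For unequal covariances, the closest results we know concern populations concentrated near randomly drawn subspaces of dimension $r$. Reboredo, Renna, Calderbank and Rodrigues [6] show that $\min(m-1,r+1)$ features make the error tend to zero with the noise. Nokleby, Rodrigues and Calderbank [7] estimate the number of such populations that can be discriminated by powers of the inverse noise level. Projections are also used in learning normal mixtures [8], [9], where they are required to preserve differences between parameters rather than a small probability of error.

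In this note we treat arbitrary normal populations. Put

$$\ell(m)=1+\frac{\log m}{n},$$

with natural logarithms. We show that the infimum of $\max_BS(B)$, over all families with $S(I)\ge m/2$, lies between $\ell(m)/128$ and $Ck^2\ell(m)$. We then apply this to the conjecture and to unequal a priori probabilities.

The following elementary facts are used without comment. The number $S_J(B)$ is the maximum of $\sum_{i\in J}P_i(BX\in E_i)$ over disjoint Borel sets $E_i$. It lies between $1$ and $|J|$, and it is increasing and subadditive in $J$. It depends only on the row space of $B$ and increases with that space. Both $S_J$ and $g$ are continuous in $B$, so their extreme values are attained among matrices with orthonormal rows.

## 2. A Lower Bound for the Best Single Feature

**Theorem 1:** For any finite family of normal populations in $R^n$ there is a $1\times n$ matrix $B$ with

$$S(B)\ge\frac{\log S(I)}{126\,n}.$$

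Since also $S(B)\ge1$, it follows for every $k$ with $1\le k\le n$ that

$$\max_BS(B)\ge\frac{\ell(m)}{128}\qquad\text{whenever } S(I)\ge m/2. \tag{1}$$

To prove the theorem we associate with $P_i$ the norm on $R^{n+1}$ given by

$$f_i(u,t)^2=E_i(u^TX+t)^2=u^T\Sigma_iu+(u^T\mu_i+t)^2. \tag{2}$$

If these norms have many different orders of magnitude at one point $(u,t)$, then $u^TX$ is a good feature. Otherwise, we shall show, the populations fall into few classes, each of which contributes little to $S(I)$. The main step is the first of the three lemmas below, which holds for arbitrary norms.

A *chain of length $L$* at a vector $b\neq0$, in a family $F$ of norms, is a sequence $f^{(1)},\dots,f^{(L)}$ in $F$ with $f^{(j)}(b)\ge2f^{(j+1)}(b)$ for $j<L$. We use the usual volume estimate: any subset of the unit ball of a $\nu$-dimensional normed space is covered by at most $(1+2/\delta)^\nu$ balls of radius $\delta$ centered in that subset.

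**Lemma 1:** Let $F$ be a finite nonempty family of norms on $R^\nu$, let $U\ne\{0\}$ be a closed convex cone, and let $L\ge1$. Suppose that $F$ has no chain of length $L+1$ at any nonzero point of $U$. Then $F$ can be partitioned into at most $22^{\nu L}$ classes so that $f'\le21^Lf$ on $U$ whenever $f$ and $f'$ are in the same class.

**Proof:** If $L=1$, then $f'\le2f$ on $U$ for all $f,f'\in F$, and one class suffices. Let $L\ge2$, and assume the lemma for $L-1$ and all cones.

The function $N=\max_{f\in F}f$ is a norm. For each $f\in F$ choose $b_f$ minimizing $f$ on $\{b\in U:N(b)=1\}$. The norms with $f(b_f)\ge1/10$ satisfy $N/10\le f\le N$ on $U$, and we put them in one class.

Cover the unit sphere of $N$ by at most $21^\nu$ balls of $N$-radius $1/10$ centered on it. Assign each remaining $f$ to one ball containing $b_f$. Let $G$ be a nonempty group of norms assigned to the same ball, with center $c$. Let $U'$ be the intersection of $U$ with the cone generated by $\{b:N(b-c)\le1/5\}$. The generating set is compact, convex and does not contain $0$. Hence $U'$ is a closed convex cone, and it contains $b_f$ for each $f\in G$.

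If $N(b-c)\le1/5$ and $f\in G$, then

$$f(b)\le f(b_f)+N(b-b_f)\le\tfrac1{10}+\tfrac3{10}\le\tfrac12N(b),$$

because $N(b)\ge4/5$. By homogeneity, $f\le N/2$ on $U'$. Any chain in $G$ at a nonzero $b\in U'$ can therefore be lengthened in $F$, by placing in front of it a norm whose value at $b$ is $N(b)$. So $G$ has no chain of length $L$ on $U'$. By induction, $G$ splits into at most $22^{\nu(L-1)}$ classes, within each of which $f'\le21^{L-1}f$ on $U'$.

It remains to extend this comparison from $U'$ to $U$. Let $f,f'$ be in one such class, and let $b\in U$ with $N(b)=1$. Both $b_f$ and $b'=b_f+b/10$ belong to $U'$, and $f(b_f)\le f(b)$ by the choice of $b_f$. Thus

$$
\begin{aligned}
f'(b)&\le10\,[f'(b')+f'(b_f)]\\
&\le10\cdot21^{L-1}[f(b')+f(b_f)]\\
&\le10\cdot21^{L-1}\left[2f(b_f)+\tfrac1{10}f(b)\right]\le21^Lf(b).
\end{aligned}
$$

The total number of classes is at most $1+21^\nu22^{\nu(L-1)}\le22^{\nu L}$. ∎

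**Lemma 2:** If the norms (2) satisfy $f_i\le Df_j$ for all $i,j\in J$, then $S_J(I)\le(3D^2)^n$.

**Proof:** The hypothesis and conclusion are unchanged by an invertible affine transformation of $X$. We may thus assume that one member of $J$ is $N(0,I)$, whose norm (2) is Euclidean. Let $i\in J$. Taking $t=0$ gives $\Sigma_i\le D^2I$ and $|\mu_i|\le D$. Taking $t=-u^T\mu_i$ gives $\Sigma_i\ge D^{-2}I$. Since $|x-\mu_i|^2\ge|x|^2/2-D^2$, the density of $P_i$ is at most

$$(2\pi)^{-n/2}D^ne^{1/2}e^{-|x|^2/(4D^2)}.$$

The integral of this function is $e^{1/2}(\sqrt2D^2)^n\le(3D^2)^n$. ∎

**Lemma 3:** If $\zeta$ is a normal variable with $E\zeta^2=f^2$, $f>0$, then $P(f/4<|\zeta|\le2f)\ge1/3$.

**Proof:** Markov's inequality gives $P(|\zeta|>2f)\le1/4$. Let $\sigma$ be the standard deviation of $\zeta$. If $\sigma\ge f/2$, the bound on the density gives $P(|\zeta|\le f/4)\le(2\pi)^{-1/2}<0.4$. If $\sigma<f/2$, then $|E\zeta|>3f/4$. The event $|\zeta|\le f/4$ then requires a deviation of more than $\sigma$ in a specified direction, and so again has probability less than $0.4$. ∎

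**Proof of Theorem 1:** Let $L$ be the greatest length of a chain of the norms (2) at any nonzero point. Lemma 1, with $U=R^{n+1}$, and Lemma 2 give

$$S(I)\le22^{(n+1)L}(3\cdot21^{2L})^n\le(22^2\cdot3\cdot21^2)^{nL}\le e^{14nL}.$$

It suffices to find a $1\times n$ matrix $B$ with $S(B)\ge L/9$. If $L=1$, any $B$ will do. Otherwise take a chain of length $L$ at a point $(u,t)$. Then $u\ne0$, since $f_i(0,t)=|t|$ for every $i$.

Keep the first member of the chain and every third one after it. For the $\lceil L/3\rceil$ populations kept, the events

$$f_i(u,t)/4<|u^TX+t|\le2f_i(u,t)$$

are disjoint. By Lemma 3, each has probability at least $1/3$ under its own population. Hence $S(u^T)\ge L/9$. ∎

## 3. Populations for Which Every Feature Matrix Is Poor

**Theorem 2:** There is an absolute constant $C_0$ with the following property. For $1\le k<n$, $m\ge2$ and $\varepsilon>0$, there are $m$ normal populations in $R^n$ with mean zero such that

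(i) some rule in $R^n$ classifies each population correctly with probability greater than $1-\varepsilon$;

(ii) $S(B)\le C_0k^2\ell(m)$ for every $k\times n$ matrix $B$.

There are also such populations with the bound in (ii) replaced by $2+k\lceil\log_2m\rceil$.

As in [6] and [7], the populations lie close to subspaces. Ours are hyperplanes, arranged in clusters at many scales.

Let $d=n-1$ and write $X=(Z,Y)\in R^d\times R$. For $a\in R^d$ and $\eta>0$, let $P_{a,\eta}$ be the distribution given by

$$Z\sim N(0,I_d),\qquad Y=a^TZ+\eta\xi,$$

where $\xi$ is standard normal and independent of $Z$. A finite set $A\subset R^d$, together with $\eta$, determines a family of populations, for which we write $S_A(B)$. Consider the rule which selects the $a\in A$ minimizing $|Y-a^TZ|$. Under each population it is correct with probability tending to one as $\eta\to0$. So (i) holds for small $\eta$.

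For (ii) we shall find a set $A$ of $m$ points such that

$$S_A(B)\le C_0k^2\ell(m)\quad\text{for all } k\times n \text{ matrices } B \text{ and all }\eta>0. \tag{3}$$

Property (3) is preserved when $A$ is translated or dilated, because the linear map $(Z,Y)\mapsto(Z,\delta Y+v^TZ)$ carries $P_{a,\eta}$ to $P_{v+\delta a,\delta\eta}$. This will be used in Sections 4 and 5.

We first describe the feature matrices geometrically. If the last column of $B$ is zero, all transformed densities agree and $S_A(B)=1$. Otherwise, after row operations, observing $BX$ is equivalent to observing

$$z=\text{the orthogonal projection of } Z \text{ on } H,\qquad y=Y-c^TZ,$$

for some $c\in R^d$ and some subspace $H\subset R^d$ of dimension $k-1$. By a *flat* we mean an affine subspace of $R^d$ of dimension $k-1$, and we call $\Pi=c+H$ the flat of $B$. Under $P_{a,\eta}$ the vector $z$ is standard normal in $H$. Given $z$, the variable $y$ has distribution

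$$N\big((a-c)^Tz,\ \sigma_a^2\big),\qquad\sigma_a^2=\operatorname{dist}(a,\Pi)^2+\eta^2. \tag{4}$$

**Lemma 4:** If $B$ has flat $\Pi$ and $\operatorname{diam}A\le\lambda\operatorname{dist}(A,\Pi)$, where $\lambda\ge0$, then $S_A(B)\le1+2\lambda\sqrt k$.

**Proof:** Let $\sigma=\min_{a\in A}\sigma_a$. Then $\operatorname{diam}A\le\lambda\sigma$. Since $\sigma_a$ is a 1-Lipschitz function of $a$, we have $\sigma\le\sigma_a\le(1+\lambda)\sigma$ on $A$. For fixed $z$, the means in (4) lie in an interval $\Gamma$ of length at most $\lambda\sigma|z|$. Every density in (4) is therefore bounded by

$$\frac1{\sqrt{2\pi}\,\sigma}\exp\left(-\frac{\operatorname{dist}(y,\Gamma)^2}{2(1+\lambda)^2\sigma^2}\right).$$

The integral of this in $y$ is at most $1+\lambda+\lambda|z|$. Now average over $z$, using $E|z|\le\sqrt k$. ∎

The next lemma is a metric analogue of the subspace evasive sets of combinatorics [10]. Its proof is a standard net argument. Throughout, $\tau=10^{-5}$.

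**Lemma 5:** If $d\ge2k$, the open unit ball of $R^d$ contains a set $W$ of $2^d$ points such that fewer than $4k$ of them lie within $\tau$ of any one flat.

**Proof:** Choose the points independently and uniformly in the ball. Each flat is contained in the range of a $d\times k$ matrix $Q$ with orthonormal columns. In the operator norm, the set of these matrices has a $\tau$-net with at most $(3/\tau)^{dk}$ members. The unit ball of $R^k$ has a $\tau$-net with at most $(3/\tau)^k$ members.

Let $Q'$ be a member of the first net within $\tau$ of $Q$. Any point of the ball within $\tau$ of the range of $Q$ is within $3\tau$ of $Q'x'$ for some $x'$ in the second net. For fixed $Q'$, a uniform point has the latter property with probability at most

$$(3/\tau)^k(3\tau)^d\le(27\tau)^{d/2}.$$

Summing over $Q'$ and over the choices of $4k$ points, the probability of failure is at most

$$(3/\tau)^{dk}\,2^{4kd}\,(27\tau)^{2kd}=(34992\,\tau)^{kd}<1.\qquad∎$$

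Say that a finite set in $R^d$ is in *general position* if every $k+1$ of its points are affinely independent. Because $k\le d$, distinct points in general position can be chosen from any prescribed nonempty open sets. Affine independence persists under small perturbations. Hence a set in general position has a *margin* $\rho>0$: a number such that no flat passes within $\rho$ of more than $k$ of its points.

**Proof of Theorem 2:** Let $W$ be a set of $M\ge2$ points in the open unit ball of $R^d$, and let $0<\theta\le1$. Both will be specified below. Put $h=\lceil\log m/\log M\rceil$.

We construct a tree with levels $A_0=\{0\},A_1,\dots,A_h$, each in general position. Given $A_j$ with $j<h$, let $\rho_j$ be a margin for it. Choose $\delta_j>0$ with

$$\delta_j\le\frac{\theta\rho_j}{16\sqrt k},\qquad\text{and}\qquad\delta_j\le\frac{\tau\delta_{j-1}}8\ \text{ if } j\ge1.$$

Give each $a\in A_j$ one child $a+\delta_jw'$ for each $w\in W$, where $|w'|<1$ and $|w'-w|<\tau/4$. Choose the perturbations, which may depend on $a$, so that the set $A_{j+1}$ of all children consists of $M^{j+1}$ points in general position.

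For $a\in A_j$, let $\Delta(a)$ be the set of its descendants in $A_h$, with $\Delta(a)=\{a\}$ if $j=h$. Putting $\delta_h=0$, we see that $\Delta(a)$ lies within $2\delta_j$ of $a$. Our set $A$ will consist of any $m$ points of $A_h$, so it suffices to bound $S_{A_h}(B)$.

Fix $\eta$ and a matrix $B$ with flat $\Pi$. Call a vertex $a\in A_j$ *live* if $j<h$ and $\operatorname{dist}(a,\Pi)\le\rho_j$. There are at most $kh$ live vertices. We claim that

$$S_{\Delta(a)}(B)\le1+\theta\qquad\text{if } a \text{ is not live}. \tag{5}$$

This is trivial for $j=h$. For $j<h$, the set $\Delta(a)$ has diameter at most $4\delta_j$ and distance at least $\rho_j/2$ from $\Pi$. Lemma 4 then applies with $\lambda=\theta/(2\sqrt k)$.

Call a vertex *terminal* if it is not live but all its proper ancestors are. The sets $\Delta(a)$ with $a$ terminal partition $A_h$. We now make two choices of $W$.

*First choice: $M=2$.* The terminal vertices are the leaves of a full binary tree whose interior vertices are live. There are therefore at most $kh+1$ of them. With $\theta=1/(kh+1)$, inequality (5) gives

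$$S_{A_h}(B)\le kh+2=2+k\lceil\log_2m\rceil .$$

This proves the last assertion of the theorem. If $d<2k$, then $n\le2k$ and the right side is at most $3k^2\ell(m)$. So (3) holds in that case.

*Second choice: $d\ge2k$, $W$ as in Lemma 5, and $\theta=1$.* Let $a\in A_j$ be live. Fewer than $4k$ of its children come from points $w$ within $\tau$ of the flat $(\Pi-a)/\delta_j$. By (5), each terminal one among these contributes at most $2$.

The descendants in $A_h$ of all the other children of $a$ form a set of diameter at most $4\delta_j$. Its distance from $\Pi$ is at least

$$\tfrac34\tau\delta_j-2\delta_{j+1}\ge\tfrac12\tau\delta_j.$$

By Lemma 4, this whole set contributes at most $1+16\sqrt k/\tau$. Every terminal vertex is either the root or a child of a live vertex, so

$$S_{A_h}(B)\le2+kh\left(8k+1+16\sqrt k/\tau\right).$$

Since $h\le1+\log m/(d\log2)\le3\ell(m)$, we obtain (3). ∎

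## 4. Coincident Transformed Densities at the Minimum

In this section the a priori probabilities are equal. A bare counterexample to the conjecture of [1] is easy to give, although we have not found one in print. Take the populations

$$N(0,I_2),\qquad N\big(0,\operatorname{diag}(1,\tfrac32)\big),\qquad N(e_1,I_2)$$

in $R^2$, and let $B=(\cos\theta,\sin\theta)$. The transformed densities $p_1,p_2,p_3$ are those of $N(0,1)$, $N(0,\sigma^2)$ and $N(\cos\theta,1)$, where $\sigma^2=1+\frac12\sin^2\theta$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then

$$\int\max(p_1,p_3)=2\Phi(\tfrac12|\cos\theta|)\le2\Phi(\tfrac12)-\tfrac12\phi(\tfrac12)\sin^2\theta .$$

If $\sigma>1$, then $p_2>p_1$ exactly on a set $|y|>t$. Since $y\phi(y)\le\phi(1)$,

$$\int(p_2-p_1)^+=2\int_{t/\sigma}^t\phi(y)\,dy\le2\phi(1)\log\sigma\le\tfrac12\phi(1)\sin^2\theta .$$

Now $S(B)$ is at most the sum of these two integrals, and $\phi(1)<\phi(\frac12)$. So $S$ attains its maximum $2\Phi(\frac12)$ only when $\sin\theta=0$, and there $p_1=p_2$.

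The next theorem determines, for fixed $k$, the order of the worst possible failure among populations that are well separated in $R^n$.

**Theorem 3:** Let $1\le k<n$, and let the a priori probabilities be equal.

(i) If $g(I)\le1/2$, every $k\times n$ matrix minimizing $g$ leaves at least $\ell(m)/128$ distinct transformed densities.

(ii) Let $K=\lceil C_0k^2\ell(m)\rceil$ and $q=k(K+7)+5$, so that $q=O(k^3\ell(m))$. If $m\ge q+2$, there are $m$ distinct normal populations with $g(I)<4/m$ for which the minimizing $k\times n$ matrix is unique up to row operations and gives $m-q$ of the populations the same transformed density.

**Proof:** The number of distinct transformed densities is at least $S(B)$, so (i) follows from (1).

For (ii), put $r=K+7$ and $B_0=(I_k\ \ 0)$. Small positive numbers $\beta,\omega,\eta$ will be chosen, in that order. We use $q$ *auxiliary* populations. In each of them the last $n-k$ coordinates have distribution $N(0,I_{n-k})$ and are independent of the first $k$. The first $k$ coordinates are distributed as follows.

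- There are four *guards*: $N(e_1,I_k)$, $N(-e_1,I_k)$, $N(0,\operatorname{diag}(\frac14,1,\dots,1))$ and $N(0,4I_k)$.
- For each $l\le k$ there is a *ladder* of $r$ populations $N(0,I_k-(1-\omega^{2j})e_le_l^T)$, $j=1,\dots,r$.
- There is one *spike*, $N(0,\omega^{2r+2}I_k)$.

The remaining $m-q$ populations are the $P_{a,\eta}$, $a\in A$. By (3) and the remark after it, we may choose $A$ inside the ball $|a|<\beta$ so that $S_A(B)\le K$ for all $B$ and $\eta$. The matrix $B_0$ sends all these populations to $N(0,I_k)$. We shall have $\omega,\eta<\beta<1/2$, which makes the $m$ populations distinct.

*Choice of $\beta$.* We require the following. If each row of $B$ is within $\beta$ of the corresponding row of $B_0$, and $|a|,\eta<\beta$, then $B$ has rank $k$ and

$$\text{the transformed density of } P_{a,\eta}\text{ is everywhere below the maximum of those of the guards.} \tag{6}$$

To see that this is possible, consider first $B=B_0$. The ratios of the first three guard densities to the density of $N(0,I_k)$ are $e^{\pm y_1-1/2}$ and $2e^{-3y_1^2/2}$. One of the first two exceeds $1$ when $|y_1|>1/2$, and the third exceeds $1$ when $|y_1|\le1/2$. For the fourth guard, the logarithm of the ratio is $\frac38|y|^2-k\log2$.

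In general the four logarithmic ratios are polynomials in $y$ of degree at most two. Their coefficients are continuous in $(B,a,\eta)$ at $(B_0,0,0)$. For parameters near this point, the fourth polynomial is positive outside a fixed ball. On that ball, the maximum of the first three stays positive by uniform convergence. Thus (6) holds for small $\beta$.

*Choice of $\omega$.* Consider the following disjoint events, in which $i$ ranges over $1,\dots,k$:

$$
\begin{aligned}
E&=\{|x_i|>\omega^{1/2}\text{ for all } i\},\\
E_{lj}&=\{\omega^{j+1/2}<|x_l|\le\omega^{j-1/2},\ |x_i|>\omega^{1/2}\text{ for } i\ne l\},\\
E_*&=\{|x_i|\le\omega^{r+1/2}\text{ for all } i\}.
\end{aligned}
$$

As $\omega\to0$, the probability of $E_{lj}$ under the $j$th member of ladder $l$ tends to one. So does that of $E_*$ under the spike, and that of $E$ under each guard and each $P_{a,\eta}$. The last of these probabilities does not depend on $a$ or $\eta$. Choose $\omega<\beta$ so that all of them exceed $1-1/(2m)$. The events depend only on $B_0X$, so

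$$S(B_0)>(kr+1)\left(1-\frac1{2m}\right)>kr. \tag{7}$$

*Choice of $\eta$.* Let $F_a$ be the event that $a$ uniquely minimizes $|Y-a^TZ|$ over $A$ and that the minimum is at most $\sqrt\eta$. As $\eta\to0$, we have $P_{a,\eta}(F_a)\to1$, while the probability of $\bigcup_aF_a$ under the first guard tends to zero.

Assign $E\cap F_a$ to $P_{a,\eta}$, the rest of $E$ to the first guard, and $E_{lj}$ and $E_*$ as before. For small $\eta<\beta$, this classifies each of $m-3$ populations correctly with probability greater than $1-1/m$. Hence $S(I)>m-4$, that is, $g(I)<4/m$.

Now let $B$ be any $k\times n$ matrix, and let $V$ be its row space. We show that $S(B)\le S(B_0)$, with equality only if $V$ is the row space of $B_0$.

*Case 1: $\operatorname{dist}(e_l,V)\ge\beta$ for some $l\le k$.* Take the rows of $B$ orthonormal. Put $v=Be_l$ and $s=1-|v|^2\ge\beta^2$. The transformed covariances of ladder $l$ are $I_k-(1-\omega^{2j})vv^T$. They differ at most in the variance along $v$, which lies in $[s,2s]$. All the densities of this ladder are therefore bounded by $\sqrt2$ times a single probability density, and the ladder contributes at most $2$. By (7),

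$$S(B)\le K+5+(k-1)r+2=kr<S(B_0).$$

*Case 2: $\operatorname{dist}(e_l,V)<\beta$ for all $l\le k$.* Take as rows of $B$ the projections of $e_1,\dots,e_k$ on $V$. Let $J$ be the set of auxiliary populations. By (6), and because the last $n-k$ coordinates are the same independent noise for all members of $J$,

$$S(B)=S_J(B)\le S_J(I)=S_J(B_0)=S(B_0).$$

Suppose that equality holds. Then a Bayes rule for $J$ based on $BX$ is also a Bayes rule for $J$ in $R^n$. Distinct normal densities agree only on a null set. So, up to a null set, the region which this rule assigns to the spike is $\Omega\times R^{n-k}$, where $\Omega\subset R^k$ is the set on which the spike has strictly the largest of the auxiliary densities.

The set $\Omega$ is open and contains $0$. It is bounded, by comparison with the fourth guard. The region of a rule based on $BX$ is invariant under translation by any $x\in\ker B$. Hence $\Omega$ is invariant, up to a null set, under translation by every multiple of $B_0x$. This forces $B_0x=0$. Thus $\ker B=\ker B_0$, and the row spaces agree. ∎

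In Theorem 3(ii) the optimal rule never selects any of the merged populations. In the three population example, by contrast, the merged density is the largest one on a half line.

## 5. The Case of Unequal A Priori Probabilities

Peters [1] showed that $\min_Bg(B,\alpha)$ is Lipschitz in $\alpha$. We now find how close to one it can be for each $\alpha$. Number the populations so that $\alpha_1\ge\dots\ge\alpha_m$, and put

$$\Psi(\alpha)=\max_{1\le r\le m}\alpha_r\,\ell(r).$$

**Theorem 4:** Let $1\le k<n$ and $m\ge2$.

(i) If some rule in $R^n$ classifies each population correctly with probability at least $1/2$, then

$$1-\min_Bg(B,\alpha)\ge\Psi(\alpha)/128.$$

(ii) For every $\varepsilon>0$ there are $m$ normal populations, each classified correctly by some one rule in $R^n$ with probability greater than $1-\varepsilon$, such that simultaneously for all nonincreasing $\alpha$

$$1-\min_Bg(B,\alpha)\le(4+2C_0k^3)\,\Psi(\alpha).$$

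**Proof:** For (i), let $J=\{1,\dots,r\}$. Then $S_J(I)\ge r/2$, so (1) provides a matrix $B$ with $S_J(B)\ge\ell(r)/128$. Since $1-g(B,\alpha)\ge\alpha_rS_J(B)$, the assertion follows.

For (ii), divide the indices into the nonempty groups among

$$G_s=\{r\le m:2^s\le\ell(r)<2^{s+1}\},\qquad s=0,1,\dots.$$

Then $\ell(|G_s|)<2^{s+1}$, and $\alpha_r\le2^{-s}\Psi(\alpha)$ for $r\in G_s$.

Choose distinct points $v_s\in R^d$ in general position, with margin $\rho$. About them choose disjoint balls of radius at most $\rho/(8\sqrt k)$. By (3), the ball about $v_s$ contains a set $A^s$ of $|G_s|$ points such that $S_{A^s}(B)\le C_0k^22^{s+1}$ for all $B$ and $\eta$. Give the indices in $G_s$ the populations $P_{a,\eta}$, $a\in A^s$. For small $\eta$ they have the required accuracy in $R^n$.

If the last column of $B$ is zero, every $S_{A^s}(B)$ equals $1$. Otherwise the flat of $B$ passes within $\rho$ of at most $k$ of the points $v_s$. For every other $s$, Lemma 4 with $\lambda=1/(2\sqrt k)$ gives $S_{A^s}(B)\le2$. In either case

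$$1-g(B,\alpha)\le\Psi(\alpha)\sum_s2^{-s}S_{A^s}(B)\le(4+2C_0k^3)\,\Psi(\alpha).\qquad∎$$

## 6. Concluding Remarks

The formula for the differential in [1] is free of integrals when $k=1$. Theorem 1 gives a guarantee for the global optimum in that case. Theorems 2 and 4 show that no fixed number $k<n$ of features improves the order of the worst case guarantee, whatever method is used to minimize $g$.

The covariances in our examples are nearly singular. For fixed $n$ and zero means, a wide range of variances is unavoidable: if $\kappa^{-1}I\le\Sigma_i\le I$ for all $i$, then $S(I)\le\kappa^{n/2}$. We have not tried to make $\kappa$ as small as possible.

We have also not determined the dependence on $k$. The upper and lower bounds differ by a factor $O(k^2)$ in (1) and Theorem 2, and by $O(k^3)$ in Theorems 3 and 4. In the tree of Section 3, a flat can pass through $k$ leaves and so follow $k$ branches at once. This suggests the following statement, which we have not proved.

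**Conjecture:** There is an absolute constant $c>0$ such that, for $1\le k<n$ and all $m$ sufficiently large in terms of $n$, any $m$ normal populations in $R^n$ with $S(I)\ge m/2$ admit a $k\times n$ matrix $B$ with $S(B)\ge c\,(k/n)\log m$.
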